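\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hp}{\vec H_+}

\title{A short proof of the tangency property\\ at non-degenerate prior-saturation points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For minimal time problems in the plane with one bounded control entering affinely, Bayen and
Cots proved that the bang arc leaving the singular locus at a prior-saturation point is tangent
to the switching curve issued from that point, provided that the extremal is normal and that a
partial Jacobian of the shooting function is invertible. We derive this theorem, under the same
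hypotheses, from one identity: a single map sends the time axis to the switching curve, and the
graph of the switching function to the bang arc. No Jacobian is computed, and the identity also
gives the order of contact in the cotangent bundle. We also shorten the proof of their companion
result, which states that, under conditions on the singular locus and on the target, an optimal
singular arc stops before saturation. The construction is made explicit for the Bloch equation.
\end{abstract}

\section{Introduction}
This note deals with the problem of reaching a target in least time for the planar system
\begin{equation}\label{sys}
\dot x=f(x)+u\,g(x),\qquad x\in\R^2,\quad u\in[-1,1],
\end{equation}
with $f$ and $g$ of class $C^\infty$. General accounts of the corresponding optimal syntheses
are given in \cite{BoCh,BP,SL,Su}.

The control that keeps a trajectory on the singular locus may reach the bound $1$, at a
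\emph{saturation point}. Optimal trajectories then typically quit the locus earlier, at a
\emph{prior-saturation point} (see, \emph{e.g.}, \cite{SJ,SL,BMM}), along a bang arc called a
\emph{bridge} \cite{MRI,BC}. In models from bioprocesses and from magnetic resonance, the bridge
was observed to be tangent to the switching curve that starts at the same point \cite{BMM,MRI}.
Bayen and Cots turned this observation into a general theorem \cite[Theorem~4.1]{BC}, valid for
normal extremals when a partial Jacobian of the shooting function is invertible. Their proof is
the only one that we know in this generality. It solves the shooting equations for the end point
of the bang arc, differentiates the solution, checks that the derivative vanishes
\cite[Lemma~4.1]{BC}, and carries this back to the initial point with the linearized flow.

We make two simplifications.
\begin{itemize}
\item The main one concerns the tangency theorem (Theorem~\ref{thm}), whose hypotheses we leave
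unchanged. A bridge shortened by a time $s$ still satisfies the equations of the switching
curve, except that the switching function at its initial point is $\phi(s)$ instead of $0$.
Hence there is a map $Z$ for which
\[
\text{switching curve: } s\mapsto Z(s,0),\qquad\quad \text{bridge: } s\mapsto Z(s,\phi(s)).
\]
Since $\phi$ has a double zero at $s=0$, the curves are tangent.
\item We also reprove \cite[Proposition~3.1]{BC}: under Assumption~\ref{hyp-sat} on the singular
locus and the target, an optimal singular arc cannot end at the saturation point
(Proposition~\ref{prop}). One differential inequality replaces the exclusion of chattering and
the case analysis that follows it.
\end{itemize}

The original proof of the tangency theorem is already short, and ours shares with it the
implicit function theorem and the formula for $\dot\phi$. What we remove is the intermediate
lemma and the differentiation of the shooting function, of its solution and of the flow. Only a
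Lipschitz bound on $Z$ is used, and it gives more, namely the order of contact
(Corollary~\ref{cor}). The device of viewing an approximate solution as the exact solution of an
equation with a perturbed right-hand side is classical in stability theory, see \cite{Ro,DR}.
Our contribution is to apply it to the bridge.

Section~\ref{sec-sat} fixes the notation, and Section~\ref{sec-prior} contains
Proposition~\ref{prop}. The tangency theorem is proved in Section~\ref{sec-tan}, which depends
on Section~\ref{sec-pmp} only. In Section~\ref{sec-ex}, we compute $Z$ for the Bloch equation.

\section{Singular arcs and saturation}\label{sec-sat}
We gather here a few standard facts, which can be found in \cite{BP,SL,BC}.

\subsection{Extremals and switching function}\label{sec-pmp}
Points of the cotangent bundle are written $z=(x,p)\in\R^4$. For a vector field $h$, we put
$H_h(z):=p\cdot h(x)$, and we let $H_+:=H_f+H_g$. The Hamiltonian field of a function $H$ is
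$\vec H:=(\partial_pH,-\partial_xH)$, the flow of a field $X$ is $\exp(tX)$, and $[f,g]:=g'f-f'g$.

Let $x(\cdot)$ reach a closed target $\mathcal T\subset\R^2$ in minimal time $T$, with a
measurable control $u$. By the Pontryagin Maximum Principle \cite{Po}, it lifts to an
\emph{extremal}: there are a constant $p^0\le0$ and an absolutely continuous $p(\cdot)$, not both
zero, such that, almost everywhere on $[0,T]$,
\begin{equation}\label{pmp}
\dot z=\vec H_f(z)+u\vec H_g(z),\qquad uH_g(z)=|H_g(z)|,\qquad H_f(z)+uH_g(z)+p^0=0 .
\end{equation}
The extremal is \emph{normal} if $p^0\ne0$, and we then scale it so that $p^0=-1$. The
\emph{switching function} is $\phi(t):=H_g(z(t))$, and a \emph{singular arc} is an arc of positive
duration on which $\phi$ vanishes. The first equation in \eqref{pmp} alone gives
\begin{equation}\label{dphi}
\dot\phi=H_{[f,g]}(z),\qquad \ddot\phi=H_{[f,[f,g]]}(z)+u\,H_{[g,[f,g]]}(z).
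\end{equation}

\subsection{The singular control}\label{sec-sing}
In this subsection and in Section~\ref{sec-prior} only, $f$ and $g$ are linearly independent at
every point. Write $[f,g]=\alpha f+\beta g$, and call $\Delta_{SA}:=\{\alpha=0\}$ the
\emph{singular locus}. An extremal with a singular arc is normal, since otherwise $p$ would be
orthogonal to both $f$ and $g$ on that arc. Thus $H_f=1-u\phi$, and \eqref{dphi} becomes
\begin{equation}\label{odephi}
\dot\phi=\bigl(\beta(x)-u\,\alpha(x)\bigr)\phi+\alpha(x).
\end{equation}
On $\Delta_{SA}$ and modulo $g$, one has $[f,[f,g]]=(\nabla\alpha\cdot f)f$ and
$[g,[f,g]]=(\nabla\alpha\cdot g)f$. The strict Legendre--Clebsch condition $H_{[g,[f,g]]}>0$
therefore reads $\nabla\alpha\cdot g>0$. When it holds, we define the \emph{singular feedback}
$\psi:=-(\nabla\alpha\cdot f)/(\nabla\alpha\cdot g)$ on $\Delta_{SA}$, so that
\begin{equation}\label{dalpha}
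\nabla\alpha\cdot(f+ug)=(\nabla\alpha\cdot g)\,(u-\psi)\qquad\text{on }\Delta_{SA}.
\end{equation}
By \eqref{odephi} and \eqref{dalpha}, a singular arc lies in $\Delta_{SA}$ and its control is
$\psi(x)$ almost everywhere. In particular, $|\psi|\le1$ along it.

\section{Occurrence of prior-saturation}\label{sec-prior}
We show in this section that an optimal singular arc stops short of saturation, under the
following conditions.

\begin{assumption}\label{hyp-sat}
The fields $f$ and $g$ are everywhere linearly independent, and:
\begin{itemize}
\item[\rm(i)] $\nabla\alpha\cdot g>0$ on $\Delta_{SA}$, and this curve is parametrized by a
diffeomorphism $\zeta:J\to\Delta_{SA}$, where $J$ is an open interval;
\item[\rm(ii)] there is a saturation point $x^*=\zeta(\tau^*)$, with $|\psi(\zeta(\tau))|<1$ for
$\tau<\tau^*$ and $\psi(\zeta(\tau))>1$ for $\tau>\tau^*$;
\item[\rm(iii)] the forward semi-orbit $\Gamma_-$ of $f-g$ from $x^*$ does not meet $\mathcal T$.
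\end{itemize}
\end{assumption}

These conditions follow from \cite[Assumption~3.1]{BC}, it being understood, as in
\cite[Section~2.2]{BC}, that the denominator of $\psi$ does not vanish on $\Delta_{SA}$.

\begin{proposition}[{\cite[Proposition~3.1]{BC}}]\label{prop}
Under Assumption~\ref{hyp-sat}, an extremal on $[0,T]$ with $x(T)\in\mathcal T$ has no singular
arc $[t_1,t_2]$ with $x(t_2)=x^*$. This applies in particular to the lift of an optimal
trajectory.
\end{proposition}

\begin{proof}
For an absolutely continuous function $y$ on $[t_2,t_3]$ and a constant $C$,
\begin{equation}\label{sign}
y(t_2)=0\ \text{ and }\ \dot y<C|y|\ \text{a.e.}\quad\Longrightarrow\quad y<0\ \text{on }(t_2,t_3],
\end{equation}
because $y(t)\exp\bigl(-C\int_{t_2}^t\operatorname{sign}y\bigr)$ is strictly decreasing.

Suppose that such an arc exists. Then $t_2<T$ by (iii). By (i), a point $x$ near $x^*$ projects
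along the local orbit of $g$ onto a point $\hat x=\zeta(\tau(x))$ of $\Delta_{SA}$, with
$|x-\hat x|=O(|\alpha(x)|)$. Since $\nabla\tau\ne0$ and $\nabla\tau\cdot g=0$, we have
$\nabla\tau\cdot f\ne0$. So $\tau(x(t))$ is strictly monotone near $t_2$, whatever the control.
It increases, because it is at most $\tau^*$ on the singular arc. Just after $t_2$ we thus have
$\psi(\hat x)>1$, and \eqref{dalpha} gives
\[
\frac{d}{dt}\alpha(x)=(\nabla\alpha\cdot g)(\hat x)\,\bigl(u-\psi(\hat x)\bigr)+O(|\alpha(x)|)
<C|\alpha(x)|\quad\text{a.e.}
\]
By \eqref{sign}, $\alpha(x(t))<0$ on some interval $(t_2,t_3)$, and we take $t_3\le T$ maximal.
On this interval, \eqref{odephi} and \eqref{sign} give $\phi<0$, hence $u=-1$. By \eqref{dalpha}
and (ii), $\nabla\alpha\cdot(f-g)<0$ on $\Delta_{SA}$, so an arc with $u=-1$ cannot reach
$\Delta_{SA}$ from $\{\alpha<0\}$. Therefore $t_3=T$ and $x(T)\in\Gamma_-$, contrary to (iii).
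\end{proof}

\section{The tangency property}\label{sec-tan}
We now turn to the main theorem. Assumption~\ref{hyp-sat} is no longer in force.

\subsection{Shooting function and switching curve}
The setting is that of \cite[Section~4.2]{BC}. A bang arc with $u=+1$ is described by its
duration $t$ and its end point $z_b\in\R^4$, so its initial point is $\exp(-t\Hp)(z_b)$. What is
required at the end of the arc or later (reaching the target, switching, joining a singular arc)
is expressed by an equation $\Psi(w)=0$. Here $w=(z_b,\lambda)$, the vector $\lambda\in\R^k$
collects $k\ge0$ auxiliary unknowns, and $\Psi:\R^{4+k}\to\R^{2+k}$ is any smooth map. In the
normal case, the shooting functions are
\begin{equation}\label{FG}
G(t,w):=\begin{pmatrix}H_g\bigl(\exp(-t\Hp)(z_b)\bigr)\\ H_+(z_b)-1\\ \Psi(w)\end{pmatrix},
\qquad
F(t,w):=\begin{pmatrix}H_{[f,g]}\bigl(\exp(-t\Hp)(z_b)\bigr)\\ G(t,w)\end{pmatrix}.
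\end{equation}

\begin{assumption}\label{hyp}
The point $(t^*,w^*)=(t^*,z_b^*,\lambda^*)$ is a zero of $F$, and the square matrix
$\partial_wG(t^*,w^*)$ is invertible.
\end{assumption}

In the applications, $z_e=(x_e,p_e):=\exp(-t^*\Hp)(z_b^*)$ is the lift of the prior-saturation
point. We set
\[
z(s):=\exp(s\Hp)(z_e),\qquad \phi(s):=H_g(z(s)).
\]
The bridge is carried by the forward semi-orbit $\Gamma_+:=\{z(s)\,;\,s\ge0\}$. The
\emph{switching curve} $\Sigma$ is the set of initial points $\exp(-t\Hp)(z_b)$, where $(t,w)$
runs over the zeros of $G$ in a small neighborhood of $(t^*,w^*)$. As in \cite{BC}, no optimality
of $\Sigma$ is assumed or claimed.

\subsection{Proof of the theorem}
\begin{theorem}[{\cite[Theorem~4.1]{BC}}]\label{thm}
Under Assumption~\ref{hyp}, $\Sigma$ is a smooth curve, tangent to $\Gamma_+$ at $z_e$.
\end{theorem}

\begin{proof}
By the implicit function theorem, for small $s,r\in\R$, the equation
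\begin{equation}\label{pert}
G(t^*-s,w)=(r,0,0)
\end{equation}
has a unique solution $w$ near $w^*$, smooth in $(s,r)$. Let $Z(s,r):=\exp((s-t^*)\Hp)(z_b)$ be
the initial point of the corresponding arc. By definition, $\Sigma$ is the curve
$s\mapsto Z(s,0)$. For $r=\phi(s)$, the solution is $w^*$ itself, as one reads off \eqref{FG}.
Hence $z(s)=Z(s,\phi(s))$. Now $F(t^*,w^*)=0$ and \eqref{dphi} give $\phi(0)=\dot\phi(0)=0$. As
$Z$ is Lipschitz near the origin,
\begin{equation}\label{key}
z(s)-Z(s,0)=Z(s,\phi(s))-Z(s,0)=O(|\phi(s)|)=O(s^2).
\end{equation}
So both curves pass through $z_e$ with the same velocity $\Hp(z_e)$.
\end{proof}

\begin{remark}
This velocity is not zero, and neither is its projection $(f+g)(x_e)$, since
$p_e\cdot(f+g)(x_e)=H_+(z_e)=H_+(z_b^*)=1$. Thus the two curves are regular at $z_e$, and their
projections on the state space are regular and tangent at $x_e$.
\end{remark}

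\begin{remark}
Estimate \eqref{key} uses only the local unique solvability of \eqref{pert} and a bound
$|Z(s,r)-Z(s,0)|\le L|r|$. Whenever these hold at a zero of $F$, the curve $Z(\cdot,0)$ has
velocity $\Hp(z_e)$ at $s=0$, even if $\Psi$ is not differentiable. In the smooth case, the
solution $w(s,r)$ of \eqref{pert} satisfies $w(s,\phi(s))=w^*$, whence $\partial_sw(0,0)=0$. This
is \cite[Lemma~4.1]{BC}, which is here a by-product and not a step of the proof.
\end{remark}

The same estimate measures the contact between the two curves. It also gives back the
transversality and the local uniqueness obtained in \cite[Corollary~4.1 and Proposition~4.1]{BC}.
Put
\[
a:=\ddot\phi(0)=H_{[f,[f,g]]}(z_e)+H_{[g,[f,g]]}(z_e).
\]
If $H_{[g,[f,g]]}(z_e)\neq0$, then $a\ne0$ means that the singular control
$-H_{[f,[f,g]]}/H_{[g,[f,g]]}$ is different from $1$ at $z_e$.

\begin{corollary}\label{cor}
Under Assumption~\ref{hyp}, there are constants $c,C>0$ such that, for small $s$,
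\[
c\,|\phi(s)|\le\operatorname{dist}(z(s),\Sigma)\le C\,|\phi(s)|,
\]
the distance being taken in $\R^4$. If $a=0$, this distance is $O(|s|^3)$. If $a\ne0$, then:
\begin{itemize}
\item[\rm(i)] the distance is exactly of order $s^2$;
\item[\rm(ii)] the derivative of $H_{[f,g]}$ along $\Sigma$ at $z_e$ is not zero, so $\Sigma$ is
not tangent there to the set $\{H_g=H_{[f,g]}=0\}$;
\item[\rm(iii)] $(t^*,w^*)$ is an isolated zero of $F$.
\end{itemize}
\end{corollary}

\begin{proof}
The upper bound is \eqref{key}. The lower bound holds because $H_g$ is locally Lipschitz,
vanishes on $\Sigma$, and equals $\phi(s)$ at $z(s)$. The orders follow from
$\phi(s)=as^2/2+O(|s|^3)$. By \eqref{key} and \eqref{dphi},
\[
H_{[f,g]}(Z(s,0))=\dot\phi(s)+O(s^2)=as+O(s^2).
\]
This gives (ii). It also gives (iii), since the zeros of $F$ near $(t^*,w^*)$ correspond to the
small zeros of this function of $s$.
\end{proof}

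\section{Illustration on the MRI model}\label{sec-ex}
The map $Z$ can be written down for the Bloch equation studied in \cite{MRI,BC}, where
\[
f(x)=\bigl(-\Gamma x_1,\ \gamma(1-x_2)\bigr),\qquad g(x)=x^\perp:=(-x_2,x_1),\qquad\gamma,\Gamma>0 .
\]
Put $\delta:=\gamma-\Gamma$, assume $0<|\delta|<2$, and let $\omega:=\sqrt{1-\delta^2/4}$. The
bridge ends on a second singular arc, so that $k=0$ and $\Psi=(H_{[f,g]},H_g)$. Consider a zero
$(t^*,z_b^*)$ of $F$ such that $z_b^*$ projects to a point $(0,y^*)$ with $2\delta y^*\ne\gamma$.
One has
\[
H_g=p_2x_1-p_1x_2,\qquad H_{[f,g]}-\delta H_g=(2\delta x_2-\gamma)\,p_1 .
\]
Hence $p_1=0$ and $\gamma(1-y^*)p_2=1$ at $z_b^*$. The equations $H_+=1$, $\Psi=0$ therefore have
an invertible Jacobian in $(x_1,p_1,p_2)$ at this point, and their nearby solutions are
\[
x_b=y\,e_2,\qquad p_b=\frac{e_2}{\gamma(1-y)},\qquad\text{where } e_2:=(0,1).
\]
With $A:=\bigl(\begin{smallmatrix}-\Gamma&-1\\1&-\gamma\end{smallmatrix}\bigr)$, the arc of
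duration $t$ that ends there starts at
\begin{equation}\label{bloch}
x=y\,e^{-tA}e_2-\gamma\int_0^te^{-\theta A}e_2\,d\theta,\qquad
p=\frac{e^{tA^{\top}}e_2}{\gamma(1-y)} .
\end{equation}
At this point, $H_g=\dfrac{m(t)y+n(t)}{\gamma(1-y)}$, with
\[
m(t):=e^{tA^\top}e_2\cdot(e^{-tA}e_2)^\perp=-\delta\,\frac{\sin^2\omega t}{\omega^2},\qquad
n(t):=-\gamma\int_0^te^{tA^\top}e_2\cdot(e^{-\theta A}e_2)^\perp d\theta .
\]
The value of $m$ follows from $\bigl(A+\frac{\gamma+\Gamma}{2}I\bigr)^2=-\omega^2I$. Since
$m(t^*)y^*+n(t^*)=0$, the $y$-derivative of $H_g$ at $(t^*,y^*)$ is $m(t^*)/(\gamma(1-y^*))$. So
Assumption~\ref{hyp} holds if and only if $\sin\omega t^*\ne0$. In that case, $Z(s,r)$ is the
point \eqref{bloch} with
\[
t=t^*-s,\qquad y=\frac{\gamma r-n(t)}{m(t)+\gamma r}.
\]
Taking $r=0$ gives the switching curve, and taking $r=\phi(s)$ gives $y=y^*$, that is, the bridge.

\section{Conclusion}
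Under Assumption~\ref{hyp}, the contact of the bridge with the switching curve in the cotangent
bundle has the same order as the contact of the graph of the switching function with the time
axis. The tangency theorem is the first-order part of this fact. After projection on the state
space, the upper bound of Corollary~\ref{cor} persists, but we make no claim about the lower bound.

\end{document}
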